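# Provably Safe Traffic on a Two-Lane Ring That Can Never Be Brought to a Stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many safety proofs for automated traffic, including that of Liu, Ma and Kumar for mixed traffic, keep a braking maneuver available at all times. We ask how far this method can be improved if the intelligent vehicles (IVs) may cooperate in any way, for any finite time, before they stop. We use a continuous-time longitudinal model with common speed and acceleration limits, in which a lane change occupies both lanes for at least a fixed time.

On one lane, every safe state of IVs can be stopped in a time independent of their number. On two lanes this fails. We give a state of three IVs with different braking limits on a ring that is safe only if they repeat one overtaking pattern forever. Seven identical IVs do the same for suitable parameters. On an open road, the pattern gives groups of $n$ IVs whose safe distance behind stationary human-driven vehicles (HVs) is $\Theta(n)$. Raising the braking limits by a factor $1+\epsilon$ makes every safe state of IVs stoppable in time $O(\log(1/\epsilon))$, and this order is attained. Finally, no braking reserve suffices on a ring with nearsighted HVs, if they can change lanes at rest and must also be kept from colliding with each other.

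## I. INTRODUCTION

A motion planner looks only finitely far ahead, whereas safety must hold forever. Liu, Ma and Kumar [1], following Kim and Kumar [2], bridge this gap for traffic of IVs and HVs. Their model predictive control (MPC) constraints and lane change protocol ensure that braking is always feasible. The resulting conditions are sufficient for safety, but they are conservative.

It is natural to enlarge the class of fallback maneuvers. Before stopping, IVs could accelerate, swerve and make room for each other. One might expect that a long enough horizon would then certify every state from which collisions can be avoided. We show that this is true for IVs on one lane and false on a two-lane ring. We also determine, up to a constant factor, how the worst-case stopping time depends on a small reserve of braking power.

Fallback maneuvers underlie responsibility-sensitive safety [3], invariably safe sets [4] and recent platooning protocols [5]. These certify a subset of the safe states, whose complement is the set of inevitable collision states [6]. Colombo and Del Vecchio [7] characterize the exact safe set at an intersection. The closest work is that of Altché et al. [8], who prove that a finite horizon guarantees infinite-horizon safety for vehicles on prescribed paths in a bounded area. Our vehicles choose their own lane changes. For general constrained systems, it is well known that maximal invariant sets need not be determined in finitely many steps [9]. We know of no earlier example in which ordinary vehicles, hindered only by each other, are safe but unable to stop. We borrow two classical tools, time scaling of trajectories [10] and discounted multipliers [11].

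Section II gives the model and treats a single lane. Section III contains the multi-lane constructions and the bounds on the braking reserve. Section IV evaluates the bounds numerically, and Section V concludes.

## II. SINGLE LANE SAFETY

The road is a line or a ring of length $L$. Units are meters and seconds. IV $i$ has position $x_i$ and a Lipschitz speed $v_i=\dot x_i$, with

$$0\le v_i\le v_{max},\qquad -b_i\le \dot v_i\le a .$$

We write $b=\min_i b_i$. A lane change to an adjacent lane lasts at least $T$, may be made at any speed, and occupies both lanes while it lasts. This is a continuous-time longitudinal version of the model in [1], where an IV treats a lane-changing vehicle as present in both lanes. Sampling and steering geometry are not modeled.

Two vehicles *overlap* if their distance along the road is less than $d$. A motion is *safe* if overlapping vehicles never occupy a common lane. A *state* records positions, speeds, lanes and the progress of lane changes. It is *safe* if a safe motion on $[0,\infty)$ starts from it. It can be *stopped in time $\tau$* if some such motion has all speeds zero from time $\tau$ on. The IVs have perfect information and may be controlled centrally.

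*Full throttle* means accelerating at $a$ until $v_{max}$ is reached. *Full braking* means decelerating at $b_i$ until rest. From a given position and speed, these give the largest and the smallest position at any later time. Any trajectory that attains either extreme coincides with the corresponding one up to that time.

**Theorem 1.** Suppose any number of IVs are in a safe state on a single lane, on a line or a ring. Then the state can be stopped in time $v_{max}/a+v_{max}/b$, with no IV traveling more than $v_{max}^2/a+v_{max}^2/(2b)$.

*Proof.* Take a safe motion $x$ and let $t_0=v_{max}/a$. Let $s_i\in[0,t_0]$ be the first time at which $v_i(s_i)=as_i$. It exists because $v_i(0)\ge0$ and $v_i(t_0)\le at_0$. Let $y_i$ follow $x_i$ until $s_i$ and have speed $at$ on $[s_i,t_0]$. Then $y_i\ge x_i$ and $\dot y_i\ge at$ on $[0,t_0]$.

Suppose $j$ follows $i$. Until $s_j$, their gap is at least what it was under $x$. After $s_j$ it does not decrease, since $\dot y_j=at\le\dot y_i$. At $t_0$ all speeds equal $v_{max}$, and all IVs then brake together at rate $b$. ∎

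Thus, for IVs on one lane, an MPC with a fixed horizon and a terminal stop can accept exactly the safe states.

## III. MULTI-LANE SAFETY

Our constructions rest on a constraint that couples three vehicles.

**Lemma 1.** Suppose a motion on two lanes is safe. Then for any three vehicles, no time interval shorter than $T$ contains an overlap time of each of their three pairs.

*Proof.* Two overlapping vehicles occupy one lane each, and these lanes differ. In such an interval, each vehicle would be in the same lane at both of its overlap times, since they are less than $T$ apart. This would require three different lanes. ∎

We apply this when a vehicle $M$ finishes overlapping a vehicle $U$ and is about to overlap a vehicle $W$. For a sign $\sigma$, put

$$g=\sigma(x_M-x_U),\qquad f=\sigma(x_M-x_W).$$

On a ring, fixed multiples of $L$ may be added to the positions.

**Lemma 2.** Suppose a motion on two lanes is safe, and that at a time $t$ after its start:

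(i) $-d<g(t)\le d$, with $\dot g(t)>0$ in case of equality;

(ii) $f(t)>-d$ and $f(t+T)\le d$, with $\dot f(t+T)<0$ in case of equality;

(iii) $(f-g)(t)>-d$ and $(f-g)(t+T)<d$.

Then $g(t)=f(t+T)=d$.

*Proof.* By (iii) and continuity, $U$ and $W$ overlap at a time in the open window $(t,t+T)$. By (i), $M$ and $U$ overlap inside this window if $g(t)<d$, and otherwise at times just before $t$. By (ii), $M$ and $W$ overlap inside the window if $f(t+T)<d$, and otherwise at times just after $t+T$. If either inequality is strict, three overlap times fit in an interval shorter than $T$. This contradicts Lemma 1. ∎

### A. Three Diverse IVs

Take a two-lane ring with a fast IV $F$, a medium IV $M$ and a slow IV $S$, and set

$$L=46,\quad d=5,\quad T=1,\quad v_{max}=42,\quad a=3,\quad (b_F,b_M,b_S)=(1,3,9).$$

**Reference Motion:** Accelerations are constant between the integer times in Table I and repeat with period 4. $S$ stays in lane 1 and $F$ in lane 2. $M$ is in lane 2 on $[0,1]$, changes lanes on $[1,2]$, is in lane 1 on $[2,3]$, and changes back on $[3,4]$.

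TABLE I. Position and speed in the reference motion

| $t$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $F$ | −27, 28 | 0.5, 27 | 27, 26 | 54.5, 29 | 83, 28 |
| $M$ | 0, 13 | 14.5, 16 | 32, 19 | 49.5, 16 | 64, 13 |
| $S$ | 5, 9 | 9.5, 0 | 11, 3 | 15.5, 6 | 23, 9 |

Every acceleration is $a$ or $-b_i$. In one period the vehicles advance by 110, 64 and 18, which are congruent modulo 46. We always have $v_F>v_M>v_S$. Within a period, $M$ overlaps $S$ exactly on $(0,1)$ and $F$ exactly on $(2,3)$. Hence the reference motion is safe.

**Theorem 2.** Suppose these three IVs start in the reference state at time 0. Then the state is safe, and every safe motion from it has the reference positions at all times. In particular, $v_M\ge13$ and $v_F\ge26$ forever.

*Proof.* Consider any safe motion. Say that a vehicle *agrees through* $t$ if its position equals the reference position up to time $t$. We extend the motion to negative times by the reference.

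*Step A.* Suppose $M$ and $S$ agree through time 0 and $F$ through time $-1$. At time $-1$, $F$ has position $-55.5$ and speed 29. The acceleration limits give

$$x_M(1)\in[11.5,14.5],\quad x_S(1)\in[9.5,15.5],\quad x_F(1)\le8.5,$$
$$x_M(2)\le32,\quad x_S(2)\le29,\quad x_F(2)\ge27 .$$

Take $\sigma=1$, $U=S$, $W=F$ and $t=1$. Then

$$g(1)\in[-4,5],\quad f(1)\ge3,\quad f(2)\le5,\quad (f-g)(1)\ge1,\quad (f-g)(2)\le2 .$$

The equality $g(1)=5$ requires $M$ and $S$ to agree through time 1, and then $\dot g(1)=16$. The equality $f(2)=5$ requires $M$ and $F$ to agree through time 2, and then $\dot f(2)=-7$. Lemma 2 therefore applies, and both equalities hold.

*Step B.* Suppose $M$ and $F$ agree through time 2 and $S$ through time 1. With $x_S'=x_S+46$,

$$x_M(3)\in[49.5,52.5],\quad x_F(3)\in[52.5,54.5],\quad x_S'(3)\ge55.5,$$
$$x_M(4)\ge64,\quad x_F(4)\ge77,\quad x_S'(4)\le69 .$$

Take $\sigma=-1$, $U=F$, $W=S$ at position $x_S'$, and $t=3$. Then

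$$g(3)\in[0,5],\quad f(3)\ge3,\quad f(4)\le5,\quad (f-g)(3)\ge1,\quad (f-g)(4)\le-8 .$$

Equality in $g(3)\le5$ or $f(4)\le5$ again requires the reference trajectories, for which $\dot g(3)=13$ and $\dot f(4)=-4$. By Lemma 2, $M$ and $S$ agree through time 4 and $F$ through time 3.

This is the hypothesis of Step A one period later, so induction completes the proof. ∎

Each lane change of $M$ barely fits, and the effort needed to make it fit leaves no slack for the next one. A planner that requires a stopping maneuver rejects this safe state, whatever its horizon.

### B. Identical IVs

The lane change MPC of [1] is stated for a common braking limit. The phenomenon persists in that case, although our example needs speeds that are large compared with $aT$.

**Theorem 3.** Suppose $a=4$ and $b_i=6$ for every IV. Then for suitable $v_{max},d,T,L$, there is a safe state of seven IVs on a two-lane ring that cannot be stopped.

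*Proof.* Let $u$ be large and $e\in[0.05,0.15]$. Put $T=2-2e$ and $L=60u$. For integers $k$, define the windows

$$A_k=[15k-2+e,\ 15k-e],\qquad B_k=[15k+10+e,\ 15k+12-e].$$

The vehicles are $F$, $M_k$ with $k$ modulo 2, and $S_k$ with $k$ modulo 4. Their reference speeds are as follows.

- $M_k$ brakes at rate 6 from the end of $A_k$ to the end of $B_k$. It then accelerates at rate 4 until the end of $A_{k+2}$. These phases last 12 and 18, so the speed is periodic.
- $F$ brakes from $v_{max}$ between the start of $B_k$ and the end of $A_{k+1}$, losing less than 30. It then uses full throttle until the start of $B_{k+1}$, which is long enough to regain $v_{max}$.
- $S_k$ accelerates from rest between the start of $A_k$ and the end of $B_{k+1}$, gaining less than 116. It then uses full braking until the start of $A_{k+4}$, which is long enough to stop.

Let the mean speed of $M_k$ exceed that of $S_k$ by $u$. Choose $v_{max}$ so that the mean speed of $F$ exceeds that of $M_k$ by $6u$. In the frame moving at the mean speed of $M_k$, place the vehicles at

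$$x_{M_k}=30uk+\mu(t-15k),\qquad x_F=6ut+\varphi(t),$$
$$x_{S_k}=u(45k-2.5-t)+\psi(t-15k).$$

Here $\mu,\varphi,\psi$ have periods 30, 15 and 60. They are determined by $e$ up to additive constants. Fix $\mu(0)=0$.

Assign the roles $(M,U,W,\sigma)=(M_k,S_k,F,1)$ to $A_k$ and $(M_k,F,S_{k-1},-1)$ to $B_k$. Modulo $L$, the four relevant gaps are

$$\begin{aligned}
g\text{ at the start of }A_k&:\quad u(\tfrac12+e)+\mu(-2+e)-\psi(-2+e),\\
f\text{ at the end of }B_k&:\quad u(\tfrac12+e)+\psi(27-e)-\mu(12-e),\\
f\text{ at the end of }A_k&:\quad 6ue+\mu(-e)-\varphi(-e),\\
g\text{ at the start of }B_k&:\quad 6ue+\varphi(10+e)-\mu(10+e).
\end{aligned}$$

Choose the constant in $\psi$ to equalize the first two, and that in $\varphi$ to equalize the last two. The two common values are continuous in $e$ and differ by $u(\frac12-5e)+O(1)$. They therefore coincide for some $e=0.1+O(1/u)$. Call the resulting value $d=0.6u+O(1)$.

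For large $u$, the three classes have strictly ordered speeds, and vehicles of one class never overlap. Up to errors $O(1/u)$, $M_k$ overlaps $F$ within 0.1 of the times $15k+10\mathbb Z$, and overlaps some $S_j$ within 0.6 of the times $-2.5+15\mathbb Z$. Keep every $S_j$ in lane 1 and $F$ in lane 2. Let $M_k$ enter lane 1 during $A_k$ and leave it during $B_k$. Let it enter again within $[15k+15,15k+17]$ and leave within $[15k+23,15k+25]$. This reference motion is safe.

Now take any safe motion from the reference state at time 3. We show, for the later windows in order, that $U$ agrees through the start of the window and that $M$ and $W$ agree through its end.

By induction, each of the three vehicles agrees through a time at most 34 before the window ends. From that time until the one in question, its reference control is extreme. For $A_k$, it is full throttle for $M$ and full braking for $U$ and $W$. For $B_k$ it is the reverse. On the window $[t,t+T]$ we therefore have $g(t)\le d$ and $f(t+T)\le d$, with equality only along the reference.

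Deviations in position and speed over this bounded time are $O(1)$. In the reference, $g$ increases and $f$ decreases at a rate of at least $u-O(1)$. Conditions (i)–(iii) thus hold for large $u$, and Lemma 2 gives the claim. Every safe motion has the reference positions, so $F$ never stops. ∎

### C. Following Distance Behind HVs

We next return to the vehicles of Section III.A and unroll their ring onto a line. For $|j|\le m$, let $F_j,M_j,S_j$ be copies of $F,M,S$ shifted forward by $46j$. This gives $n=6m+3$ IVs.

**Theorem 4.** Suppose these IVs start in the reference state on an open two-lane road. Then the state is safe, but it cannot be stopped in time less than $4m$. Suppose also that two HVs stand side by side at distance $D$ ahead of the foremost IV, and may remain there. Then the IVs cannot guarantee safety if $D<18m$. They can stop safely behind the HVs if $D\ge220m+475$.

*Proof.* In period $k$, the vehicle $M_j$ passes $S_{j+k}$, is passed by $F_{j-k}$, and approaches $S_{j+k+1}$. Call $(j,k)$ *pinned* if $M_j$ and $S_{j+k}$ agree through time $4k$, and $F_{j-k}$ agrees through time $4k-1$.

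Suppose $(j-1,k)$, $(j,k)$ and $(j+1,k)$ are pinned. Apply Step A to all three, and then Step B to $M_{j-1}$ and $M_j$. This shows that $(j,k+1)$ is pinned. Hence in every safe motion $(j,k)$ is pinned for $|j|\le m-k$. In particular, $M_0$ keeps moving until time $4m$, when it reaches position $64m$. The foremost IV starts at $46m+5$. If $D<18m$ and the HVs remain at rest, $M_0$ overlaps both of them.

Conversely, follow the reference until time $4(2m+1)$. Every $F_j$ is then at least 19 ahead of every $M_i$, and every $M_i$ is at least 41 ahead of every $S_l$. Their speeds are 28, 13 and 9. If all brake at rate 1, no gap decreases. The foremost IV stops at $266m+475$, which proves the remaining claims. ∎

On one lane, Theorem 1 gives a sufficient following distance that is independent of $n$. On two lanes, no such distance serves every safe group of IVs.

### D. A Braking Reserve

In [1], IVs can brake harder than HVs. This suggests planning with weaker brakes and keeping the difference in reserve. Any positive reserve removes the preceding obstruction.

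**Theorem 5.** Suppose $\epsilon>0$ and that IVs on any number of lanes have a motion, with braking limits $b_i$, that is safe on $[0,H]$, where

$$H=\frac{v_{max}}{2b}\ln\Big(1+\frac1\epsilon\Big).$$

Then with braking limits $(1+\epsilon)b_i$, their initial state can be stopped in time $\frac{v_{max}}{2b}\ln(4+4/\epsilon)$. No IV passes its planned position at time $H$, though some may stop during a lane change.

*Proof.* Replay the motion, including its lane changes, on a slower clock: $y_i(t)=x_i(\phi(t))$. Put $\kappa=b/v_{max}$ and

$$\dot\phi=\lambda,\qquad \dot\lambda=-\kappa(1+\epsilon-\lambda^2),\qquad \phi(0)=0,\quad\lambda(0)=1 .$$

Freeze the clock when $\lambda=0$. The replay visits only configurations of the original motion, and no lane change becomes shorter. Its speeds are $\lambda v_i$, and $\ddot y_i=\lambda^2\dot v_i+\dot\lambda v_i$ satisfies

$$a\ge\ddot y_i\ge-\lambda^2b_i-b(1+\epsilon-\lambda^2)\ge-(1+\epsilon)b_i .$$

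The final value of $\phi$ is $\int_0^1\lambda\,d\lambda/(\kappa(1+\epsilon-\lambda^2))=H$. It is reached at time

$$\int_0^1\frac{d\lambda}{\kappa(1+\epsilon-\lambda^2)}=\frac{1}{\kappa\sqrt{1+\epsilon}}\ln\frac{1+\sqrt{1+\epsilon}}{\sqrt\epsilon}\le\frac1{2\kappa}\ln\Big(4+\frac4\epsilon\Big).\qquad∎$$

The logarithm is necessary. To show this we need an example in which the slack provided by the reserve grows by at most a constant factor per lane change.

**Theorem 6.** There are parameters and a safe state of three IVs on a two-lane ring with the following property. Suppose $0<\epsilon\le1$ and all braking limits are multiplied by $1+\epsilon$. Then in every safe motion from this state, no IV stops within time $5\lfloor\log_2(1/\epsilon)\rfloor$.

*Proof.* Let $T=1$ and $a=3$. The construction depends on a large $u$ and on parameters $(\theta_0,\theta_1,P)$ near $(1,1,5)$.

*Multipliers.* The lane change windows are $[t_k,t_k+1]$, where $t_0=-1$, $t_1=5$ and $t_{k+2}=t_k+\Theta$ with $\Theta=7+P$. Let $(U,W,\sigma,\theta_k)$ be $(S,F,1,\theta_0)$ for even $k$ and $(F,S,-1,\theta_1)$ for odd $k$. For a triple of functions $z=(z_F,z_M,z_S)$, put

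$$\ell_k(z)=\sigma\big[\theta_k(z_M-z_U)(t_k)+(z_M-z_W)(t_k+1)\big].$$

Let $r_{i,t}$ have $i$th component $s\mapsto\max(s-t,0)$ and other components zero. Define

$$p_i(t)=\sum_{k\in\mathbb Z}2^{-k}\ell_k(r_{i,t}).$$

These functions are continuous and piecewise linear, and $p_i(t+\Theta)=p_i(t)/4$. At the parameter point $(1,1,5)$, summing the series gives

$$p_F(t)=\tfrac{2-t}{3}\ \text{ on }[0,5],\qquad p_F(t)=\tfrac{t-11}{6}\ \text{ on }[5,12],$$
$$p_M(t)=\tfrac{2t-7}{3}\ \text{ on }[0,5],\qquad p_M(t)=1+\tfrac{t-5}{6}\ \text{ on }[5,6],$$

together with $p_M(t+6)=-p_M(t)/2$ and $p_S(t+6)=-p_F(t)/2$. Each $p_i$ thus has two zeros per period, both simple and away from its corners. This persists on a small closed box $Q$ centered at $(1,1,5)$, where the zeros vary continuously. Below, the positive constants $c$ and $C$ are uniform on $Q$ and independent of $u,\epsilon,k$.

*Reference motion.* Vehicle $i$ accelerates at $a$ where $p_i>0$ and brakes at $b_i$ where $p_i<0$. We define $b_i$ to make its speed periodic. Give $F,M,S$ mean speeds $3u,2u,u$, and put $v_{max}=4u$ and $L=u\Theta$.

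Translate $F$ so that $x_F-x_M$ has opposite values at times 0 and 5. Their size is $5u/2+O(1)$. Translate $S$ so that $x_M-x_S$ has opposite values at times 6 and $6+P$. Their size is $Pu/2+O(1)$. Both error terms are continuous on $Q$ and independent of $u$.

In window $k$, let $\alpha_k=\dot g(t_k)$ and $\beta_k=-\dot f(t_k+1)$ along this motion. Both are $u+O(1)$. We require the two sizes to be equal, and $\theta_k=\beta_k/\alpha_k$ for $k=0,1$. These conditions form a fixed point equation for a continuous map from $Q$ into an $O(1/u)$ neighborhood of its center. Brouwer's theorem gives a solution for all large $u$. Let $d$ be the common size.

In each period, $M$ now overlaps $F$ exactly on $(0,5)$ and $S$ exactly on $(6,6+P)$. So the motion is safe with $S$ in lane 1, $F$ in lane 2, and $M$ changing lanes in the windows. Our initial state is its state at time 1.

*Cost of deviating.* Take a safe motion with the increased braking limits, and let $z$ be its deviation from the reference. For $k\ge1$, put

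$$I_k=[t_{k-1}+2,t_k+2],\qquad m_k=\sum_i\int_{I_k}|\ddot z_i| .$$

Let $Z_k$ be the maximum of $|z_i|+|\dot z_i|$ over all $i$ and all times in $[1,t_k+2]$, so $Z_0=0$. We have $|\ddot z_i|\le C$ and $Z_k\le C\sum_{j\le k}(k-j+1)m_j$. The Cauchy–Schwarz inequality gives $Z_k^2\le C\sum_{j\le k}(3/2)^{k-j}m_j^2$. Hence

$$E_K:=\sum_{k=1}^K2^{-k}Z_k^2\le C\sum_{k=1}^K2^{-k}m_k^2 .$$

The reference controls are extreme in the direction of $p_i$, so

$$p_i\ddot z_i\le-|p_i||\ddot z_i|+2\epsilon b_i|p_i| .$$

Since the zeros are simple, $|p_i|<2^{-k}\eta$ on a subset of $I_k$ of measure at most $C\eta$. Choose $\eta$ to be a small multiple of $\int_{I_k}|\ddot z_i|$. At least half of this integral then comes from outside that subset. It follows that $\sum_i\int_{I_k}|p_i||\ddot z_i|\ge c2^{-k}m_k^2$, and therefore

$$\sum_i\int_1^{t_K+2}p_i\ddot z_i\le-cE_K+C\epsilon .\tag{1}$$

*Safety constraints.* Suppose $Z_k\le R$, and that $u$ is large in terms of $R$. In the actual motion, $\dot g\ge u/2$ and $\dot f\le-u/2$ on $[t_k-1,t_k+2]$. The functions $g$ and $f$ reach $d$ at times $t_k+\delta$ and $t_k+1+\delta'$, respectively, with $|\delta|,|\delta'|\le4Z_k/u$.

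Just before the first time $M$ overlaps $U$, and just after the second it overlaps $W$. In between, $f-g$ changes sign, so $U$ and $W$ overlap. Lemma 1 gives $\delta'\ge\delta$. Taylor expansion gives

$$g(t_k)-d=-\alpha_k\delta+O(Z_k^2/u),\qquad f(t_k+1)-d=\beta_k\delta'+O(Z_k^2/u).$$

Since $\theta_k\alpha_k=\beta_k$,

$$\ell_k(z)=\beta_k(\delta'-\delta)+O(Z_k^2/u)\ge-CZ_k^2/u ,\tag{2}$$

where $C$ does not depend on $R$.

*Conclusion.* Suppose $Z_K\le R$. Let $\tilde z$ equal $z$ until $t_K+2$ and continue with constant derivative. Then $\tilde z=\sum_i\int_1^{t_K+2}\ddot z_i(t)\,r_{i,t}\,dt$, so the left side of (1) equals $\sum_{k\ge1}2^{-k}\ell_k(\tilde z)$. The terms with $k>K$ total at least $-C2^{-K}Z_K$. By (2), the others total at least $-CE_K/u$. For large $u$, this yields

$$2^{-K}Z_K^2\le E_K\le C_0(\epsilon+2^{-K}Z_K),$$

with $C_0$ independent of $R$. If $2^K\epsilon\le1$, then $Z_K\le C_0+1$.

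Bounded acceleration also gives $Z_K\le C_1(Z_{K-1}+1)$ for a constant $C_1$. Set $R=C_1(C_0+2)$ and fix $u$ large. By induction, $Z_K\le C_0+1$ for all $K\le\log_2(1/\epsilon)$. All reference speeds are at least $u-O(1)$, and each $I_k$ has length at least 5. The claim follows. ∎

### E. Integration of Lane-Changing HVs

Theorem 5 works because all vehicles can slow their clocks together. HVs need not do so. We show that no reserve suffices if collisions between HVs must also be prevented, a guarantee stronger than that of Theorem 4 in [1].

Take $a=4$, $v_{max}=42$, $d=2$ and HV braking limit 6, as in [1], and take $T=1$. We use the nearsighted rule of [1] with the distance $d_s(v)=d+v^2/12$.

**Rule for HVs:** A vehicle's *current lane* changes only when it completes a lane change. An HV of speed $v$ stays at least $d_s(v)$ behind the nearest vehicle ahead whose current lane is its own. During a lane change, it does the same for the target lane. It may start a change only if, in the target lane, the gap ahead exceeds $d_s(v)$ and the gap behind exceeds $d_s(w)$, where $w$ is the speed of the nearest vehicle behind. As elsewhere in our model, a lane change may be made at rest.

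**Theorem 7.** Suppose a two-lane ring of length $145n$ carries $n$ equally spaced IVs at speed 42 in lane 2, and $58n$ equally spaced HVs at rest in lane 1. Then the IVs can keep the whole system safe against all HV behavior allowed by the rule. However, while the HVs remain at rest, any strategy that does so keeps the root mean square IV speed above 40. This holds for arbitrary IV braking limits.

*Proof.* If the IVs cruise, no HV may ever start a lane change, since $145<d_s(42)=149$. The rule then keeps lane 1 safe.

Now suppose the HVs remain at rest. They are 2.5 apart, so no IV can enter lane 1. An IV at $x$ with speed $v$ prevents lane changes only for HVs in $[x-2,\ x+2+v^2/12]$. There are at most $1+(4+v^2/12)/2.5$ of these. If the root mean square speed is ever at most 40, fewer than $56n$ HVs are prevented.

Some HV may then move to lane 2 without advancing. It may immediately start back, since both of its gaps in lane 1 are $2.5>d$ and no IV has had room to enter. During this second change its current lane is 2, so the HV behind it follows a vehicle 5 ahead. That HV may advance 0.6 within the one second of the change, at speed at most 1.2. The two HVs then overlap while both occupy lane 1. ∎

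## IV. NUMERICAL EXAMPLES

The following figures are evaluations of the theorems. With the values $v_{max}=42$, $a=4$ and $b=6$ from [1], Theorem 1 stops every safe single lane state of IVs within 17.5 s.

Suppose IVs plan with the human braking limit 6 of [1] and keep their own limit 8 in reserve, so that $\epsilon=1/3$. By Theorem 5, any joint plan that is safe for 4.9 s certifies a safe stop within 9.8 s and 204 m. Among the IVs, the plan needs no terminal constraint and no gap larger than $d$, even during lane changes.

For the vehicles of Section III.A on one lane, a distance of 1475 m behind an HV suffices for every safe group. On two lanes, the safe group of 6003 IVs in Theorem 4 needs at least 18 km.

## V. CONCLUDING REMARKS

We have examined the limits of proving traffic safety by keeping a stopping maneuver available. For IVs on one lane, the method can be made exact with a fixed horizon. On a two-lane ring it cannot be made exact with any horizon, even for identical IVs. These all-IV examples disappear under any increase in braking power, but the worst-case stopping time diverges as $\log(1/\epsilon)$. With nearsighted HVs and a system-wide requirement, the obstruction can survive every braking reserve.

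The results concern the longitudinal model of Section II. We have not proved their counterparts for the sampled unicycle model of [1], nor determined the smallest number of identical IVs that can be safe but unstoppable.
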